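# Insufficient resource transport can destroy criticality even in homogeneous networks of excitable units

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excitable network can be held near criticality by a resource that is consumed at synapses and transported through a second, glial network. For homogeneous networks, Virkar, Restrepo, Shew and Ott reduced this mechanism to a three-dimensional map in which the transport rate $D_G$ does not appear. We prove, for their full stochastic model, that the predictions of the map do not extend to weak transport. Consider slow regulation on a directed Erdős–Rényi network with large mean degree $k$ and truncated in-degrees, and let the network size diverge before the observation time. For any independently chosen glial network of bounded degree, the time average of the largest eigenvalue is at least $c\Gamma-1$, where $\Gamma=wC_1\sqrt k/(gD_G)$. Here $w$ is the mean intrinsic weight, $C_1$ the supply rate and $g$ the mean glial degree. For the mean row sum, which the map uses in place of the eigenvalue, this order is attained on glial expanders at a fixed spontaneous firing rate. For $D_G=0$ and slow, generic supply, we also determine the long-time behavior of finite reciprocal networks with overlapping neighborhoods or sufficiently large degrees: almost surely one set of neurons captures the resource and the others starve. On a ring with the original default parameters and no transport, the largest eigenvalue diverges although the map predicts stable criticality.

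## I. Introduction

Networks of excitable units can benefit from operating at the critical point, where the largest eigenvalue $\lambda$ of their weight matrix equals one [1,2]. This raises the question of what a regulatory mechanism needs in order to keep them there. Virkar *et al.* [3,4] proposed regulation by a metabolic resource that diffuses among glial cells. For homogeneous networks they derived a three-dimensional map, together with conditions under which its fixed point $\lambda=1$ is stable [4]. Diffusion between glial cells cancels from this map, which suggested that the mechanism could be viewed as local homeostasis of the kind studied in Ref. [5]. Their simulations showed a need for transport when synapses learn [3], or when some cells are supplied faster than their synapses can possibly consume [4].

Here we show that transport is needed even when there is no learning, the supply is uniform, and every cell is able to consume its supply. For slowly regulated random networks of large degree, in the limit of infinite size, we bound $\lambda$ from below in terms of the transport rate (Theorem 1). For a class of finite reciprocal networks that includes perfectly regular ones, we prove that slow regulation without transport ends in a frozen firing pattern (Theorem 2). Neither proof uses linearization or a mean-field closure.

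References [3,4] are the closest earlier work. Stabilization by astrocytic diffusion has also been found in a linear analysis of neural fields [6]. Outcomes resembling Theorem 2 are known for inhibitory networks [7,8] and for linear competition processes, where only non-interacting components survive [9]. In our setting all synapses are excitatory, starvation is reversible, and the survivors can excite each other. We borrow the potential function of Hopfield networks and of generalized domination in graphs [10,11], and the idea that inputs in a sparse directed network are independent over finite times [12].

## II. Model

We use the model of Ref. [4]. There are $N$ neurons, with $A_{nm}=1$ if there is a synapse from $m$ to $n$ and $A_{nm}=0$ otherwise. Glial cell $n$ serves the $k_n=\sum_mA_{nm}$ synapses onto neuron $n$. We call this cell and these synapses *domain* $n$. The glial network has symmetric adjacency matrix $U$ and degrees $g_n$. Each cell receives an amount $C_1>0$ of resource per step, and each presynaptic spike costs a synapse $C_2>0$. We measure resource in units of $C_2$ and put $\kappa=C_1/C_2$.

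*Neural dynamics*: A synapse with intrinsic weight $w_{nm}$ and resource $r^t_{nm}$ has weight $W^t_{nm}=C_2A_{nm}w_{nm}r^t_{nm}$. With independent variables $\xi_n^t$ uniform on $[0,1]$ and a spontaneous rate $\mu\in(0,1)$,

$$s_n^{t+1}=\mathbf 1\Big\{\xi_n^{t+1}\le\mu+\sum_mW^t_{nm}s^t_m\Big\}.\tag{1}$$

Let $\lambda^t$ be the largest eigenvalue of $W^t$, and let $\bar\lambda^t=N^{-1}\sum_{n,m}W^t_{nm}$ be its mean row sum. We write $S^t=N^{-1}\sum_ns_n^t$ and $y^t_n=\sum_mA_{nm}s^t_m$.

*Resource dynamics*: With $[a]_+=\max(a,0)$,

$$r_n^{t+1}=r_n^t+\kappa+D_G\sum_jU_{nj}(r_j^t-r_n^t)+D_S\sum_mA_{nm}(r_{nm}^t-r_n^t),\tag{2}$$

$$r_{nm}^{t+1}=\big[r_{nm}^t+D_S(r_n^t-r_{nm}^t)-s_m^t\big]_+.\tag{3}$$

Initial resources are nonnegative, $D_S>0$, $D_G\ge0$, and throughout

$$\kappa<k_n\le k_{\max},\qquad g_n\le g_{\max},\qquad D_S(k_{\max}+1)+D_Gg_{\max}\le\tfrac12.\tag{4}$$

The first inequality says that each domain can consume its supply. The last keeps the discrete diffusion from overshooting, and it implies $D_S\le1/4$.

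Collecting all cells and synapses in one vector gives

$$r^{t+1}=[(I-\mathcal L)r^t+\phi^t]_+,\qquad \phi^t_n=\kappa,\quad\phi^t_{nm}=-s^t_m.\tag{5}$$

Here $\mathcal L$ is a symmetric graph Laplacian with conductances $D_S$ and $D_G$. By (4), $I-2\mathcal L$ is doubly stochastic and the eigenvalues of $\mathcal L$ lie in $[0,1]$.

Let $\hat r_n$ be the mean resource of the synapses in domain $n$, and let $x_n=r_n+k_n\hat r_n$ be the total resource of the domain. Call the domain *relaxed* if

$$|r_{nm}-r_{nm'}|\le 2/D_S\ \text{ for any two of its synapses},\qquad r_n-\hat r_n\le2/D_S.\tag{6}$$

These inequalities imply

$$r_{nm}\ge\frac{x_n}{k_n+1}-\frac3{D_S},\qquad r_n\le\frac{x_n}{k_n}+\frac2{D_S}.\tag{7}$$

**Lemma 1.** *The dynamics preserves the first inequality in (6). Suppose that $D_G=0$, or that the resources of the other cells are replaced by zero in (2). Then it also preserves the second, and both hold after a deterministic time.*

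*Proof.* By (3), the quantity $a=|r_{nm}-r_{nm'}|$ is at most $(1-D_S)a+1$ one step later. Under the additional assumption, $a=r_n-\hat r_n$ is at most $[1-D_S(k_n+1)]a+\kappa+1$ one step later. Both maps are increasing contractions with fixed point at most $1/D_S$. ∎

## III. Results

For mean degree $k$ and mean intrinsic weight $w$, the map of Ref. [4] has a fixed point with $\lambda=1$ and activity $\bar S=\kappa/k$. The stability inequalities given there do not involve $D_G$. They all hold if

$$\bar S<1,\qquad D_Sk(k+1)\le\tfrac12,\qquad wC_1\le\tfrac12D_S.\tag{8}$$

Both of our theorems apply to parameters inside this region.

*Random networks*: Let the $A_{nm}$ be independent Bernoulli variables with mean $p=k/N$, and condition each row on $\kappa<k_n\le2k$. Thus $k_{\max}=2k$ in (4). The weights are independent and uniform on $[0,2w]$.

The glial network is fixed before $A$ is drawn, and has mean degree at most $g\le g_{\max}$. The initial spikes are deterministic. All synapses start with one common amount of resource and all cells with another, both at most $R_0/C_2$.

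"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, with all other parameters fixed, including the time horizon $T$. Define

$$\Gamma=\frac{wC_1\sqrt k}{gD_G}\qquad(\Gamma=\infty\text{ if }gD_G=0).$$

**Theorem 1.** *Fix $\bar S=\kappa/k\in(0,1)$, and assume $\mu\le\bar S/2$ and $wC_1\sqrt k\le\bar S^2D_S/128$.*

*(a) There are $c,k_0>0$, depending only on $\bar S$, such that for $k\ge k_0$ and $T\ge4\sqrt k\,(1+R_0/C_2)$, w.h.p.*

$$\frac1T\sum_{t=1}^T\min(\lambda^t,\bar\lambda^t)\ \ge\ c\,\min\Big(\frac{wC_1T}{\sqrt k},\ \Gamma\Big)-1.\tag{9}$$

*(b) Suppose also that $gD_G>0$, that the Laplacian of $U$ has second smallest eigenvalue at least $g/2$, and that all cells and synapses start at $R_0/C_2$ with $wkR_0\le2$. There are $C,k_1$, depending only on $\bar S$ and $\mu$, such that for $k\ge k_1$ and any $T$, w.h.p. $\bar\lambda^t\le C(1+\Gamma)$ for all $t\le T$.*

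In this regime, keeping the long-time average of $\lambda^t$ even below $2$ requires

$$gD_G\ge(c/3)\,wC_1\sqrt k,$$

however the glial links are arranged. The root mean square deviation $\sigma_\lambda$ of $\lambda^t$ from one, which Ref. [4] uses to assess criticality, is at least $c\Gamma-2$. Part (b) shows that $\Gamma$ is the correct order for $\bar\lambda^t$ when $\Gamma$ is large.

*Reciprocal networks*: Theorem 1 exploits relative degree fluctuations of order $k^{-1/2}$. Removing them does not by itself rescue the mechanism, because a neuron's spikes are paid for by the domains of its targets. On a complete network with $D_G=0$, for example, $x_n-x_m$ changes by exactly $s_n^t-s_m^t$ whenever no truncation occurs in (3). The neuron that fires more gains resource relative to the other.

Let $A$ now be any finite symmetric adjacency matrix with zero diagonal and maximum degree $k=k_{\max}$. The weights lie in $[w_-,w_+]$ with $w_->0$, and need not be symmetric. Assume that the thresholds

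$$\theta_n=\frac{\kappa-\mu k_n}{1-\mu}$$

are positive and are not integers. Define

$$\Delta_+=(1-\mu)\min_n(\theta_n-\lfloor\theta_n\rfloor),\qquad\Delta_-=(1-\mu)\min_n(\lceil\theta_n\rceil-\theta_n),$$

$$h=\frac{4(k+1)}{D_S},\qquad\eta=w_+C_2\Big(h+\frac{k^2}{4\Delta_-}\Big).$$

For a set $B$ of neurons, let $d_B(n)$ be the number of neighbors of $n$ in $B$. Call $B$ an *equilibrium set* if

$$n\in B\iff d_B(n)<\theta_n.$$

These are the pure Nash equilibria of a threshold public goods game [13]. We say that the network *freezes on $B$* if the following three statements hold.

1. Every synapse onto a member of $B$ has $\liminf_t W^t_{nm}/t>0$.
2. Every member with a neighbor in $B$ fires at all sufficiently late times. Any other member $n$ has long-run firing rate at least $1-(1-\mu)^{k_n}$.
3. For $n\notin B$, the time averages of $\sum_mW^t_{nm}$ and of $s_n^t$ have upper limits at most $\eta$ and $\mu+\eta$, respectively.

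**Theorem 2.** *Let $D_G=0$ and $k\eta<\Delta_+$. Suppose that each neuron $n$ satisfies at least one of the following conditions.*

*(O) Some neighbor $m$ of $n$ has fewer than $\theta_m$ neighbors that are not neighbors of $n$, counting $n$ itself.*

*(L) The degree of $n$ is large enough that $k(1-\mu)^{k_n}\le\Delta_-/2$.*

*Then, from every initial state, the network almost surely freezes on an equilibrium set, and each equilibrium set occurs with positive probability. Moreover, $\liminf_t\lambda^t/t>0$ almost surely if all neurons satisfy (O), or if the network is regular and $A$ has no eigenvalue below $-\theta$, where $\theta$ is the common threshold.*

As an example, place $1000$ neurons on a ring and join each to the $25$ nearest on either side, so that $k=50$. Give every synapse intrinsic weight $0.02$. Set $D_G=0$ and otherwise use the default values of Ref. [4]:

$$C_1=6\times10^{-8},\quad C_2=10^{-8},\quad D_S=5\times10^{-5},\quad\mu=1/15000.$$

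Then $\theta\approx5.997$, $\Delta_+=1-45\mu$, $\Delta_-=44\mu$ and $k\eta<0.09$. Condition (O) holds with $m=n+1$, for which the count is $2$. The inequalities (8) also hold, so the map predicts a stable critical state. Nevertheless $\lambda^t\to\infty$ almost surely.

The same parameters work on the complete network of $51$ neurons. There, six neurons end up firing at every step and the other $45$ starve.

## IV. Random Networks

The proof of Theorem 1(a) has three steps. We show that the mean activity exceeds $\bar S$ by at most $O(k^{-1/2})$. We then find a positive fraction of domains that consume less than they receive. Finally, we show that these domains support a large eigenvalue.

Throughout this section $k$ is large in terms of $\bar S$. By Chebyshev's inequality, the event on which a row is conditioned has probability at least $1-1/[(1-\bar S)^2k]\ge1/2$. Call a synapse *strong* if $w_{nm}\ge w$.

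**Lemma 2.** *Let $\delta\in(0,1)$. Statement (i) below holds w.h.p., and so does (ii) if $k\ge500/\delta^2$.*

*(i) For all $s\in\{0,1\}^N$, $\sum_n(y_n-kS)^2\le24kN$. The same is true if $y_n$ counts only strong synapses and $kS$ is replaced by $kS/2$.*

*(ii) For any two disjoint sets of $N_0=\lfloor\delta N/2\rfloor$ neurons, at least $N_0\delta k/16$ strong synapses lead from the first to the second.*

*Proof.* (i) Fix $s$. Conditioning at most doubles probabilities within a row, and it ensures $|y_n-kS|\le2k$. Bernstein's inequality therefore gives $\mathbb P(|y_n-kS|\ge u)\le4e^{-u^2/(4k)}$ for all $u\ge0$. Hence $\mathbb E\exp[(y_n-kS)^2/(8k)]\le5$. The rows are independent, so the probability that the bound fails for some $s$ is at most $2^N5^Ne^{-3N}\to0$. The argument for strong synapses is identical.

(ii) Before conditioning, the count is binomial with mean $N_0^2p/2\ge N_0\delta k/8$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\delta^2kN/256}$. Conditioning costs a factor $2^N$, and there are at most $3^N$ pairs of sets. ∎

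By the Cauchy–Schwarz inequality, (i) implies

$$\sum_n|y_n-kS|\le5\sqrt kN,\qquad\sum_n|k_n-k|\le5\sqrt kN.\tag{10}$$

*Bound on the activity*: Conservation of resource does not bound the activity from above, since spikes arriving at an empty synapse cost nothing. We use a convex functional instead, which diffusion on any glial network can only decrease.

**Lemma 3.** *Let $K_1=224/\bar S$. W.h.p., for all $u\le T$,*

$$\sum_{t<u}S^t\le\Big(\bar S+\frac{K_1}{\sqrt k}\Big)u+\frac{R_0}{C_2}+1.$$

*Proof.* Define a reference level by $q^0=R_0/C_2$ and

$$q^{t+1}=[q^t+\bar S-S^t]_+=q^t+\bar S-S^t+v^t,$$

where the second equality defines $v^t\in[0,1]$. Then $\sum_{t<u}(S^t-\bar S)\le q^0+\sum_{t<u}v^t$, so it suffices to bound the last sum.

Let $\ell=\sqrt k/D_S$. Let $\psi$ vanish on $(-\infty,0]$ and have derivative $\min(1,z/\ell)$ for $z>0$. Put

$$\Psi^t=\sum_\alpha\psi(r^t_\alpha-q^t),$$

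where $\alpha$ runs over all cells and synapses. Then $\Psi^0=0$. Since $q^{t+1}\ge0$, the truncation in (5) does not affect $\Psi^{t+1}$.

Fix $t$, and write $z=r^t-q^t\mathbf 1$, $d=q^{t+1}-q^t$, $f=\phi^t-d\mathbf 1$ and $a_\alpha=\psi'(z_\alpha)\in[0,1]$. Note that $|d|\le1$, $|f_{nm}|\le2$ and $|f_n|\le\kappa+1\le2k_n$. By convexity,

$$\Psi^{t+1}\le\tfrac12\sum_\alpha\psi\big(((I-2\mathcal L)z)_\alpha\big)+\tfrac12\sum_\alpha\psi(z_\alpha+2f_\alpha).\tag{11}$$

A convex function with $(1/\ell)$-Lipschitz derivative satisfies, for $0\le\epsilon\le1$ [14, Theorem 2.1.5],

$$\psi((1-\epsilon)z+\epsilon z')\le(1-\epsilon)\psi(z)+\epsilon\psi(z')-\tfrac\ell2\epsilon(1-\epsilon)\big(\psi'(z)-\psi'(z')\big)^2.$$

In the first sum of (11), apply this with $\epsilon=2D_S$ to the synapse rows, and apply Jensen's inequality to the cell rows. The columns of $I-2\mathcal L$ sum to one. In the second sum, use $\psi(z+2f)\le\psi(z)+2\psi'(z)f+2f^2/\ell$. The result is

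$$\Psi^{t+1}\le\Psi^t-\frac{\sqrt k}4\sum_{nm}(a_{nm}-a_n)^2+\sum_\alpha a_\alpha f_\alpha+\frac{\|f\|^2}\ell,\tag{12}$$

where $\sum_{nm}$ runs over the at most $2kN$ synapses. The last term is at most $\sqrt kN$, because $\|f\|^2\le4k^2N$ and $D_Sk\le1/4$.

Let $\hat a_n$ be the mean of $a_{nm}$ over the synapses of domain $n$. We replace each $a_\alpha$ in $\sum a_\alpha f_\alpha$ by the $\hat a_n$ of its domain. Lemma 1 gives $|a_{nm}-\hat a_n|\le2/\sqrt k$, so the error from synapses is at most $8\sqrt kN$. The error from cells is at most

$$2\sum_{nm}|a_n-a_{nm}|\le\frac{\sqrt k}4\sum_{nm}(a_n-a_{nm})^2+8\sqrt kN.$$

The sum of $f$ over domain $n$ is

$$\kappa-y_n^t-(k_n+1)d=-kv^t+(kS^t-y_n^t)+(k-k_n-1)d.$$

Using (10) in (12), we obtain

$$\Psi^{t+1}\le\Psi^t-kv^t\sum_n\hat a_n+28\sqrt kN.\tag{13}$$

Suppose that $t\ge1$ and $v^t>0$. Then $q^t<1$ and $S^t>\bar S$. If $\hat a_n<1$, some synapse onto $n$ holds less than $\ell+1$, so by Lemma 1 all of them hold less than $3\ell$. By (3), they held at most $8\ell$ at time $t-1$. The synaptic input to $n$ at that time was therefore at most $32wkC_2\ell\le\bar S/4$. Such a neuron fires at time $t$ only if $\xi^t_n\le3\bar S/4$.

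W.h.p., at each time up to $T$, at most $7\bar SN/8$ neurons have $\xi_n^t\le3\bar S/4$. Hence $v^t>0$ forces $\sum_n\hat a_n\ge\bar SN/8$. Summing (13) and using $\Psi^u\ge0$ gives $\sum_{1\le t<u}v^t\le K_1u/\sqrt k$. Finally, $v^0\le1$. ∎

*Domains that consume too little*: Set

$$K=\frac{K_1+1}{\bar S},\qquad\delta=\frac{e^{-2K^2}}{1400},\qquad\beta=\frac{2gD_G}\kappa\le1.$$

Define the discounted spike counts $\Sigma^t_m=\sum_{j<t}(1-\beta)^{t-1-j}s^j_m$, and let $\bar\Sigma^t$ be their mean over $m$. Call $n$ *frugal at time $t$* if $g_n\le2g$ and

$$\sum_mA_{nm}\Sigma_m^t\le(k-K\sqrt k)\bar\Sigma^t+1.\tag{14}$$

**Lemma 4.** *For each fixed $t$, w.h.p. at least $\delta N$ neurons are frugal at time $t$.*

*Proof.* At least $N/2$ neurons have $g_n\le2g$. Sample a fixed number $J$ of them uniformly and independently; w.h.p. they are distinct. Form an auxiliary system by deleting the synapses onto the sampled neurons, keeping all other data and the noise. Denote its counts by $\Sigma'_m$, and their mean by $\bar\Sigma'$. The deleted rows of $A$ are independent of this system.

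Let $\mathcal C$ be the set reachable from the sample in at most $t$ steps along glial links or remaining synapses. Outside $\mathcal C$, the two systems agree up to time $t$. A self-avoiding path uses distinct rows of $A$, and each entry is present with probability at most $2p$. Hence $\mathbb E|\mathcal C|\le J(1+2k+g_{\max})^t$.

The set $\mathcal C$ does not depend on the deleted rows, so w.h.p. these rows have no entry in $\mathcal C$. Also $|\bar\Sigma^t-\bar\Sigma'|\le t|\mathcal C|/N$. It follows that w.h.p. a sampled neuron is frugal whenever

$$\sum_mA_{nm}\Sigma'_m<(k-K\sqrt k)\bar\Sigma'+\tfrac12.\tag{15}$$

Condition on the auxiliary system. Feige's inequality [15] states that independent nonnegative variables with means at most $1$ satisfy

$$\mathbb P\Big(\sum X_m<\sum\mathbb EX_m+1\Big)\ge\frac1{13}.$$

Apply it to $X_m=2A_{nm}\Sigma'_m$, for a row of independent Bernoulli entries with mean $p'=(k-K\sqrt k)/N$. The means are at most $2pt\le1$ for large $N$. Under this law, (15) thus has probability at least $1/13$.

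The likelihood ratio of this law with respect to a Bernoulli($p$) row has second moment

$$\Big(1+\frac{(p-p')^2}{p(1-p)}\Big)^N\le e^{2K^2}.$$

By Cauchy–Schwarz, (15) has probability at least $e^{-2K^2}/169\ge8\delta$ for a Bernoulli($p$) row. For large $k$, it has probability at least $4\delta$ for a conditioned row.

The sampled rows are independent. By Hoeffding's inequality, the frugal fraction of the sample is at least $3\delta$, except with probability $e^{-2J\delta^2}+o(1)$. Given the original system, this fraction exceeds the frugal fraction of $\{n:g_n\le2g\}$ by more than $\delta$ with probability at most $e^{-2J\delta^2}$. So the latter fraction is at least $2\delta$, except with probability $2e^{-2J\delta^2}+o(1)$. Since $J$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1(a).* We work on the event that Lemmas 2–4 hold for all times up to $T$. Let $n$ be frugal at time $t$. Consider a copy of its domain that starts empty, receives the same presynaptic spikes, and has the resources of the other cells replaced by zero. The update is order preserving, so the true resources dominate those of the copy.

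By Lemma 1 and (7), the total resource $\tilde x$ of the copy obeys

$$\tilde x^{j+1}\ge(1-\beta)\tilde x^j+\kappa-y_n^j-2\beta\kappa/D_S.$$

Iterating and using (14) gives $\tilde x^t\ge Z^t-1-2\kappa/D_S$, where

$$Z^t=\sum_{j<t}(1-\beta)^{t-1-j}\big[\kappa-(k-K\sqrt k)S^j\big].$$

By (7), every synapse onto a frugal neuron holds at least $Z^t/(3k)-6/D_S$. (This is trivial if $Z^t\le0$.)

Starting from the frugal set, repeatedly remove a neuron that receives fewer than $\delta k/16$ strong synapses from the neurons that remain. If $N_0$ neurons were removed, they and $N_0$ of the remaining ones would violate Lemma 2(ii). So a nonempty set survives, and $\lambda^t$ is at least the smallest row sum of the corresponding principal submatrix of $W^t$. Lemma 2(ii) also provides at least $\delta^2kN/64$ strong synapses onto frugal neurons. Since $6wkC_2/D_S\le1$, these two facts give

$$\min(\lambda^t,\bar\lambda^t)\ge\frac{\delta^2}{192}\,wC_2Z^t-1.\tag{16}$$

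Let $Y(u)=\sum_{j<u}[\kappa-(k-K\sqrt k)S^j]$. Lemma 3, the choice of $K$ and the assumption on $T$ give $Y(u)\ge\sqrt k\,(u-T/4)$ for $u\le T$. Therefore

$$\sum_{t=1}^TZ^t=\sum_{i<T}(1-\beta)^iY(T-i)\ge\frac{\sqrt k\,T}4\sum_{i<T}(1-\beta)^i\ge\frac{\sqrt k\,T}8\min(T,1/\beta).$$

The first inequality uses Chebyshev's sum inequality for the nonincreasing sequences $(1-\beta)^i$ and $T-i$. Averaging (16), with $C_2=C_1/\kappa\ge C_1/k$, proves (9) with $c=\delta^2/3072$. ∎

*Proof of Theorem 1(b).* We first bound the spread of the resource. Let $\bar r^t$ be the mean entry of $r^t$, and put $z=r^t-\bar r^t\mathbf 1$ and $V^t=\|z\|^2$. Define

$$\mathcal E(z)=z\cdot\mathcal Lz,\qquad\rho=\frac1{gD_G}+\frac1{D_S}.$$

Let $f=\phi^t-d\mathbf 1$, where $d\in[-1,1]$ is now the mean entry of $\phi^t$. The domain sums $F_n=\kappa-y_n^t-(k_n+1)d$ have mean zero, so Lemma 2(i) gives $\sum_nF_n^2\le96kN$.

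Given any vector $z'$, subtract a constant so that its cell entries have mean zero. This changes neither $\mathcal E(z')$ nor $f\cdot z'$, and it gives

$$\sum_n(z'_n)^2\le2\rho\,\mathcal E(z'),\qquad\sum_{nm}(z'_{nm}-z'_n)^2\le\rho\,\mathcal E(z').$$

Since $f\cdot z'=\sum_nF_nz'_n+\sum_{nm}f_{nm}(z'_{nm}-z'_n)$, we get $(f\cdot z')^2\le O(kN\rho)\,\mathcal E(z')$. The same two inequalities give $V^t\le O(k\rho)\,\mathcal E(z)$. Also $\|f\|^2=O(k^2N)=O(kN\rho)$.

Truncation does not increase the variance of a vector. For $z'=(I-\mathcal L)z$ we have $\|z'\|^2\le V^t-\mathcal E(z)$ and $\mathcal E(z')\le\mathcal E(z)$. Thus

$$V^{t+1}\le\|z'+f\|^2\le V^t-\tfrac12\mathcal E(z)+O(kN\rho).$$

Together with $V^0=0$ and $V^t\le O(k\rho)\mathcal E(z)$, this yields $V^t=O(k^2\rho^2N)$ uniformly in $t$.

We next bound the mean. Let $\Lambda=M[\sqrt k\rho+1/(wkC_2)]$ with $M\ge32/\mu$, and suppose that $\bar r^t\ge\Lambda$ at a time $1\le t\le T$. At most $O(kN/M^2)$ synapses then hold less than $\Lambda/2$. By Lemma 1, all but $O(N/(\bar SM^2))$ domains have at least $\Lambda/4$ in every synapse. Call these domains *full*.

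W.h.p. $S^t\ge\mu/2$ for all $1\le t\le T$. By Lemma 2(i), all but $O(N/(k\mu^2))$ neurons then have at least $k\mu/8$ active strong inputs. Any such neuron with a full domain receives input at least $\mu M/32\ge1$, and so fires at time $t+1$.

At time $t+1$ the synapses of full domains still hold at least two units, so each active one consumes a whole unit. By (10), the total consumption is at least

$$kN\Big[1-O\Big(\frac1{\bar SM^2}+\frac1{k\mu^2}+\frac1{\sqrt k}\Big)\Big].$$

For large $M$ and $k$ this exceeds the supply $\bar SkN$, and hence $\bar r^{t+2}<\bar r^{t+1}$. The mean starts below $\Lambda$ and never rises by more than one in a step. So $\bar r^t\le\Lambda+2$ for all $t\le T$. Finally,

$$\bar\lambda^t\le2wC_2(2k+1)\bar r^t\le C(1+\Gamma).\qquad∎$$

## V. Reciprocal Networks

We now prove Theorem 2. By Lemma 1 we may assume that all domains are relaxed. Since $D_G=0$,

$$\kappa-y_n^t\le x_n^{t+1}-x_n^t\le\kappa.\tag{17}$$

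Equality holds on the left when $x_n^t\ge h-2k$, because (7) then gives $r_{nm}^t\ge2$ and no truncation occurs.

Call $n$ *rich* if $x_n\ge H_*=h+(k+1)/(w_-C_2)$. By (7), every synapse onto a rich neuron has weight at least one, so a single presynaptic spike makes it fire.

Call a set $B$ *covering* if $d_B(m)>\theta_m$ for all $m\notin B$, and let

$$B^-=\{n\in B:d_B(n)>\theta_n\}.$$

A covering set is an equilibrium set exactly when $B^-$ is empty. If $B$ is covering and $n$ satisfies (O), then $d_B(n)\ge1$. Indeed, the neighbor $m$ in (O) either lies in $B$ or has more than $\theta_m$ neighbors in $B$, one of which must be adjacent to $n$.

Let $\Omega(B,H)$ be the set of relaxed states with $x_m\le H$ for all $m\notin B$. No bound is imposed inside $B$.

**Lemma 5.** *Let $B$ be covering and $H>0$. There are $p_0>0$ and $H'$ such that, from every state in $\Omega(B,H)$, the following has probability at least $p_0$.*

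*(a) If $B^-$ is empty, the network freezes on $B$.*

*(b) Otherwise, it reaches $\Omega(B\setminus\{n\},H')$ for some $n\in B^-$.*

*Proof.* Let $b^t_m=\mathbf 1\{\xi_m^t\le\mu\}$ for $t\ge1$, and $b^0_m=0$. Define

$$\tilde s_j^t=\begin{cases}b_j^t,&j\notin B,\\ 1,&j\in B,\ d_B(j)\ge1,\\ \max_{m:A_{jm}=1}b_m^t,&j\in B,\ d_B(j)=0,\end{cases}\qquad\zeta_n^t=\kappa-\sum_jA_{nj}\tilde s_j^t.$$

The vectors $\zeta^t$, $t\ge1$, are independent and identically distributed, and depend only on the noise outside $B$. Each component ranges over an interval of length at most $k$. A member of $B$ with $d_B(j)=0$ must satisfy (L). Consequently, for $n\notin B$ and for $n\in B^-$,

$$\mathbb E\zeta_n^t\le(1-\mu)(\theta_n-d_B(n))+\Delta_-/2\le-\Delta_-/2.\tag{18}$$

Say that $B$ is *on* at time $t$ if $s_j^t\ge\tilde s_j^{t-1}$ for all $j\in B$. If $B$ is on at a time $t\ge1$ and all its members are rich, then it is on at time $t+1$. If $B$ is on at times $1,\dots,t-1$, then

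$$\sum_{i=u}^{t-1}(\kappa-y_n^i)\le k+\sum_{i=u}^{t-1}\zeta_n^i\qquad(1\le u\le t).\tag{19}$$

The extra term $k$ accounts for the one-step delay.

*Neurons outside $B$.* For $m\notin B$ define a reflected walk by $Q^1_m=H+k$ and $Q_m^{t+1}=[Q_m^t+\zeta_m^t]_+$. If $B$ is on at times $1,\dots,t-1$, then

$$x_m^t\le h+Q_m^t.\tag{20}$$

To see this, take the least $u\ge1$ such that $x_m^i\ge h-2k$ for $u\le i<t$. Either $u=1$ and $x_m^1\le Q_m^1$, or $x_m^u\le h-k$. Now apply (17) with equality, then (19), and then $Q_m^t\ge Q_m^u+\sum_{i=u}^{t-1}\zeta_m^i$.

A reflected walk with independent, identically distributed increments of negative mean eventually coincides with a stationary ergodic one. The marginal law of the latter is that of the supremum of the unreflected walk [16]. By (18) and Hoeffding's lemma, $\mathbb Ee^{\gamma\zeta_m^t}\le1$ for $\gamma=4\Delta_-/k^2$. The supremum therefore exceeds $a$ with probability at most $e^{-\gamma a}$. So the time average of $Q_m^t$ converges almost surely to a limit at most $k^2/(4\Delta_-)$.

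Put $\hat s_m^1=1$ and

$$\hat s_m^{t+1}=\mathbf 1\{\xi_m^{t+1}\le\mu+w_+C_2(h+Q_m^t)\}.$$

Whenever (20) holds, $s_m^{t+1}\le\hat s_m^{t+1}$. By the strong law for bounded martingale differences, the time average of $\hat s_m^t$ has upper limit at most $\mu+\eta$.

*Neurons in $B\setminus B^-$.* If $B$ is on at times $1,\dots,t-1$, then (17) gives

$$x_n^t\ge G_n^t:=\sum_{i=1}^{t-1}\Big(\kappa-d_B(n)-\sum_{m\notin B}A_{nm}\hat s_m^i\Big).$$

For $n\in B\setminus B^-$ we have $\liminf G_n^t/t\ge\Delta_+-k\eta>0$ almost surely. The variables $G_n^t$ depend only on $B$, $H$ and the noise outside $B$. We can therefore choose $T_1$, independently of the initial state, so that the event

$$\mathcal G=\{G_n^t\ge H_*\text{ for all }t\ge T_1\text{ and }n\in B\setminus B^-\}$$

has probability at least $3/4$.

From now on, condition on the event that $\xi_n^t\le\mu$ for all $n\in B$ and $1\le t\le T_1$. This event has probability at least $\mu^{NT_1}$ and does not affect the noise outside $B$. Let $\tau$ be the first time $t\ge1$ at which $x_n^t\le H_*$ for some $n\in B^-$, with $\tau=\infty$ if there is none.

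On $\mathcal G$, the set $B$ is on at every time from $1$ to $\tau$. Up to $T_1$ this follows from the conditioning. Afterwards it follows by induction, because all members are rich at times $T_1\le t<\tau$.

If $B^-$ is empty, then $B$ is on forever. The three statements defining freezing now follow from the growth of $G_n^t$ together with (7), from the definition of being on, and from (20), respectively. This proves (a).

*Neurons in $B^-$.* Suppose $B^-$ is nonempty. On $\mathcal G$, (17)–(19) imply that $\tau<\infty$ almost surely. However, $\tau$ may be arbitrarily large and is correlated with $Q_m$, so we need a bound on $Q_m^\tau$ that is uniform in the initial state.

Let $E_u$ be the event that $u<\tau$ and $B$ is on at times $1,\dots,u-1$. Both $E_u$ and $x^u$ are determined by the noise before time $u$. For $n\in B^-$ and $j\ge1$, we claim that

$$\sum_{u\ge1}\mathbb P(E_u,\ x_n^u\le H_*+kj)\le C'(j+1),\tag{21}$$

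where $C'$ depends only on $k$ and $\Delta_-$.

Let $u_0$ be the first time at which the event in (21) occurs, if it occurs at all. The increments from time $u_0$ onward are independent of the past. If $E_{u_0+i}$ occurs, then $x_n^{u_0+i}>H_*$. By (17) and (19), the first $i$ of these increments $\zeta_n$ must then have sum greater than $-k(j+1)$. By (18) and Hoeffding's inequality, this has probability at most $e^{-i\Delta_-^2/(8k^2)}$ once $i\ge4k(j+1)/\Delta_-$. Summing over $i$ proves (21).

Now suppose that $\mathcal G$ occurs and $Q_m^\tau>H+k+kj_0$. Let $u$ be the last time before $\tau$ with $Q_m^u\le H+k$, and put $j=\tau-u$. Then $j>j_0$ and $\sum_{i=u}^{u+j-1}\zeta_m^i>0$. Moreover, $E_u$ occurs, and by (17) some $n\in B^-$ has $x_n^u\le H_*+kj$.

For fixed $u$ and $j$, the sum is independent of these last two events. It is positive with probability at most $e^{-j\Delta_-^2/(2k^2)}$. By (21),

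$$\mathbb P(\mathcal G,\ Q_m^\tau>H+k+kj_0)\le NC'\sum_{j>j_0}(j+1)e^{-j\Delta_-^2/(2k^2)}.$$

Choose $j_0$ so that this is at most $1/(4N)$, and take a union bound over $m\notin B$. Together with (20), this proves (b) with $p_0=\mu^{NT_1}/2$ and $H'=H_*+H+k+kj_0$. ∎

*Proof of Theorem 2.* Following Refs. [10,11], define

$$\Phi(B)=\sum_{n\in B}\theta_n-\tfrac12\sum_{n,m\in B}A_{nm}.$$

Adding a neuron with $d_B(n)<\theta_n$ strictly increases $\Phi$, and so does removing one with $d_B(n)>\theta_n$.

We claim that, for every $B$ and $H$, the probability of freezing on some equilibrium set is bounded away from zero on $\Omega(B,H)$. We use downward induction on the finitely many values of $\Phi$.

If $B$ is not covering, some $n\notin B$ has $d_B(n)<\theta_n$, and the claim follows from $\Omega(B,H)\subset\Omega(B\cup\{n\},H)$. If $B$ is an equilibrium set, which includes every maximizer of $\Phi$, the claim is Lemma 5(a). In the remaining case it follows from Lemma 5(b), the strong Markov property and the induction hypothesis.

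Taking $B$ to be the set of all neurons gives a positive lower bound that is valid for every relaxed state. Freezing is invariant under time shifts. Its conditional probability given the past therefore stays bounded away from zero, and by Lévy's zero–one law it occurs almost surely.

Any given initial state leads, at a deterministic time, to a relaxed state with all $x_n$ below a deterministic $H$. Lemma 5(a) then shows that each equilibrium set has positive probability.

If the final set $B$ contains neighbors $n$ and $m$, then $\lambda^t\ge(W^t_{nm}W^t_{mn})^{1/2}$ grows linearly. The set $B$ is nonempty because the thresholds are positive, so it contains such a pair when all neurons satisfy (O).

In a regular network, counting the edges that leave $B$ gives $k|B|>\theta(N-|B|)$, that is, $|B|>N\theta/(k+\theta)$. Hoffman's bound [17] states that an independent set in a $k$-regular graph with least eigenvalue $-\nu$ has at most $N\nu/(k+\nu)$ vertices. For $\nu\le\theta$, the set $B$ therefore contains two neighbors. ∎

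## VI. Discussion

We have shown that the stability conditions of the three-dimensional map do not guarantee criticality in the stochastic model, even with uniform supply and no learning. On the random networks of Theorem 1, they must be supplemented by a transport condition of the form $gD_G\gtrsim wC_1\sqrt k$. On the reciprocal networks of Theorem 2, removing transport turns regulation into a competition with permanent winners. The population rate can conceal this failure. In the complete-network example it settles near $6/51$, close to the predicted $\bar S=0.12$, while $\lambda^t$ diverges.

These results are consistent with the simulations of Ref. [4]. At the default parameters $\Gamma$ is about $3\times10^{-6}$, and the time scale $\sqrt k/(wC_1)$ in (9) is about $6\times10^9$ steps.

Several questions remain open. Our value of $k_0$ in Theorem 1 is far larger than $50$, and the limit $N\to\infty$ is taken at fixed $T$. The matching upper bound concerns the mean row sum, and we have not proved it for $\lambda^t$ itself. Theorem 2 holds at finite size under explicit conditions, but its proof relies on rare events and gives no realistic estimate of the freezing time. Regular networks that are not reciprocal are covered by neither theorem.
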